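\documentclass{article}
\usepackage{natbib,times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\Tb}{\overline{\Theta}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\dd}{\mathsf{d}}
\allowdisplaybreaks

\begin{document}

\title{The optimal order of the selection error in volatility regression with an elliptic covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable selection for the volatility of a stochastic regression model sampled $n$ times on a fixed interval. The coefficients are bounded, the volatility is smooth and non-degenerate, and the covariate is a uniformly elliptic It\^o process. We introduce an integer $\kappa$, the contact index, computed from the starting point of the covariate and the sets where competing volatility functions agree. Under a stability condition, an $\ell_0$-penalized quasi likelihood estimator selects a wrong model with probability at most $C\exp(-cn^{1/\kappa})$. For analytic models of finite index, stability is automatic if the model is periodic in the covariate, or if the covariate is scalar and $\kappa\ge2$. When the covariate is independent of the noise, or is the observed diffusion itself, no procedure has worst case error below $\exp(-Cn^{1/\kappa})$. Every positive integer occurs as $\kappa$. Under analogous conditions we obtain an exponential type large deviation inequality with the best exponent and, for a range of tuning parameters, the exact logarithmic order of the selection error of the Bridge estimator, which is not optimal.

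\medskip\noindent
{\it Keywords}: Quasi likelihood analysis; Variable selection; Large deviation inequality; Small ball probability; Non-ergodic statistics.
\end{abstract}

\section{Introduction}

A penalized likelihood estimates a parameter and the set of its non-zero coordinates in one optimization. Familiar examples are the Bridge \citep{FF} and the Lasso \citep{Tib}. For stochastic processes one works with a quasi log likelihood function $\Hn$ and a penalty $p_n$, and takes
\[
\hat\theta_n\in\underset{\theta\in\Tb}{\rm argmax}\,\{\Hn(\theta)-p_n(\theta)\}.
\]
The quasi likelihood analysis of \cite{Yos} controls such estimators through a polynomial type large deviation inequality (PLDI). \cite{MS} and \cite{KY} proved the PLDI for penalized random fields. The latter paper deduced that the probability of selecting a wrong model is bounded by a negative power of $n$. \cite{SY} obtained polynomial bounds for penalized least squares approximation, and \cite{EM18,EM26} proved consistency of Schwarz type criteria.

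The application in \cite{KY} is the volatility regression model
\begin{equation}\label{model}
Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\sigma(X_s,\theta^*)\,dw_s,\qquad t\in[0,T],
\end{equation}
with $T$ fixed. Here the information stays random in the limit, and the PLDI rests on the non-degeneracy criteria of \cite{UY}. These results bound the selection error by every negative power of $n$. They do not give its true size, nor do they say whether another procedure could do better. For independent data and hidden Markov chains, the probability of underfitting can be made exponentially small in $n$ \citep{Cha,GB}. On a fixed interval there is an obstruction: the covariate may spend all its time where two competing volatility functions almost agree.

In this paper we determine the order of that obstruction. Let $S=\sigma\sigma'$, and let $f=S(\cdot,\theta)-S(\cdot,\theta')$ for parameters with different supports. Suppose that a path from $X_0$ runs through points where $f$ vanishes to order at least $j$, and ends at a point where $f$ vanishes to order at least $k$. On the scale of log probabilities, it costs $n^{1/(2j+2)}$ for $X$ to run along the path without revealing the difference, and $n^{1/(k+1)}$ to stay at its end. The {\it contact index} is
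\[
\kappa=\sup\ \min\{k+1,\ 2j+2\},
\]
the supremum being taken over all pairs and paths. It does not depend on the dynamics of $X$.

We assume bounded coefficients, a smooth non-degenerate volatility and a uniformly elliptic covariate, with all dimensions fixed. The upper bounds need a stability condition (Definition \ref{def:stable}), which we verify for two classes of analytic models. The lower bounds are proved for an exogenous covariate and for the diffusion case $X=Y$. Under these conditions the main result, Corollary \ref{cor:minimax}, is
\[
-\log\ \inf_{\hat J_n}\ \sup_\theta P_\theta\bigl(\hat J_n\neq\text{support of }\theta\bigr)\asymp n^{1/\kappa},
\]
where $\theta$ ranges over parameters whose non-zero coordinates exceed a small fixed level in absolute value. An $\ell_0$ penalty of size $n^{1/\kappa}$ attains this order. We also replace the PLDI by an exponential type inequality with the best exponent, and we find the order of the selection error of the Bridge estimator for a range of tuning parameters. For the volatility function and tuning parameters in the simulation of \cite{KY}, with an elliptic exogenous covariate, the optimal order is $n^{1/3}$ while the Bridge has exactly $n^{11/51}$. The constants multiplying these powers of $n$ are not determined.

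The main tool is a two-sided small ball estimate for $\int_0^T|f(X_t)|^2dt$. For a Wiener process and $f(x)=x^k$ it is classical; see \cite{LS}. Taylor polynomials were used to prove non-degeneracy by \cite{UY}. The local scale in our proof is that of the Fefferman--Phong uncertainty principle \citep{Fef}. The cost of travel corresponds to the Agmon type distances used for Schr\"odinger operators by \cite{Shen} and \cite{Kur}. We give a direct martingale proof, since $X$ need not be Markovian. To our knowledge, the contact index and the matching statistical bounds are new.

Section \ref{sec:set} fixes the setting, and Section \ref{sec:index} treats the contact index and the small ball estimate. The large deviation inequality is in Section \ref{sec:ld}. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds for the selection error. Section \ref{sec:bridge} concerns the Bridge estimator, and Section \ref{sec:app} computes the index in examples.

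\section{Penalized quasi likelihood estimator}\label{sec:set}

Let $(\Omega,\cF,(\cF_t),P)$ be a stochastic basis carrying a multidimensional Wiener process $w$, and let the vector valued process $Y$ satisfy (\ref{model}). The parameter space $\Theta\subset\R^\pp$ is bounded, open and convex, and $\theta^*\in\Tb$. The data are $(X_{t_i},Y_{t_i})_{i=0}^n$, where $t_i=ih$ and $h=T/n$. The following conditions are assumed throughout, for some constant $K$. All coefficient processes are progressively measurable.

\begin{description}
\item[{[B1]}] The function $S=\sigma\sigma'$ is $C^\infty$ on $\R^\dd\times\Theta'$ for an open convex neighborhood $\Theta'$ of $\Tb$. All its derivatives are bounded, $K^{-1}I\le S\le KI$, and $|b_t|\le K$.
\item[{[B2]}] $X_t=x_0+\int_0^t\beta_s\,ds+\int_0^ta_s\,d\bar w_s$, where $x_0\in\R^\dd$ is deterministic, $\bar w$ is an $(\cF_t)$-Wiener process, $|\beta_t|\le K$ and $K^{-1}I\le a_ta_t'\le KI$.
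\end{description}

The process $\bar w$ may contain $w$, so $X=Y$ is allowed. Write $A[B]={\rm Tr}(AB')$, $v^{\otimes2}=vv'$ and $\eta_i=h^{-1/2}(Y_{t_i}-Y_{t_{i-1}})$. The quasi log likelihood function is
\[
\Hn(\theta)=-\frac12\sum_{i=1}^n\bigl\{\log\det S(X_{t_{i-1}},\theta)+S^{-1}(X_{t_{i-1}},\theta)[\eta_i^{\otimes2}]\bigr\}.
\]
Let $J(\theta)=\{l;\theta_l\ne0\}$. For $\xi_n>0$, the penalized estimator is a measurable choice of
\begin{equation}\label{est}
\hat\theta_n\in\underset{\theta\in\Tb}{\rm argmax}\,\bigl\{\Hn(\theta)-\xi_n|J(\theta)|\bigr\}.
\end{equation}
The maximum exists by upper semicontinuity.

Positive constants $c$ and $C$ may change from line to line. They depend on $K,T,S,\Theta,x_0$ and on the sets, families and exponents fixed in a statement. They do not depend on $n$ or $\xi_n$. In Sections \ref{sec:set}--\ref{sec:upper} they depend on $b$ and $X$ only through $K$ and $x_0$. For a function $f$ on $\R^\dd$ put
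\[
I(f)=\int_0^T|f(X_t)|^2dt .
\]

We record two elementary estimates. Let $E_i=E[\,\cdot\,|\cF_{t_{i-1}}]$ and $\omega_i=\sup_{t_{i-1}\le t\le t_i}|X_t-X_{t_{i-1}}|$. The exponential inequality for continuous martingales gives the first bound in
\begin{equation}\label{subg}
E_i\bigl[e^{c|\eta_i|^2}\bigr]+E_i\bigl[e^{c\omega_i^2/h}\bigr]\le C,\qquad E\Bigl[\exp\Bigl(c\sum_{i}\omega_i^2\Bigr)\Bigr]\le C .
\end{equation}
The second follows because $E_i[e^{c\omega_i^2/T}]\le C^{1/n}$ by Jensen's inequality. Next, a difference $D=S(\cdot,\theta)-S(\cdot,\theta')$ is Lipschitz continuous. With $d_i=|D(X_{t_{i-1}})|$ we therefore have
\begin{equation}\label{disc}
nI(D)\le2T\sum_id_i^2+C\sum_i\omega_i^2,\qquad T\sum_id_i^2\le2nI(D)+C\sum_i\omega_i^2 .
\end{equation}

\section{Contact index and small ball probability}\label{sec:index}

For a smooth function $f$ from $\R^\dd$ to a Euclidean space and an integer $k\ge0$, let
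\[
g_kf(x)=\max_{|\nu|<k}|\partial_x^\nu f(x)|,\qquad \cN_k(f)=\{x;\ g_kf(x)=0\},
\]
with $g_0f=0$. Thus $\cN_k(f)$ is the set where $f$ vanishes to order at least $k$, and $\cN_0(f)=\R^\dd$.

\begin{definition}\label{def:index}
The {\it contact index} $\kappa(\fF)\in\{1,2,\dots,\infty\}$ of a non-empty set $\fF$ of smooth functions is the supremum of $\min\{k+1,2j+2\}$ over all integers $j,k\ge0$ with the following property. For some $f\in\fF$, a rectifiable path in $\cN_j(f)$, possibly constant, joins $x_0$ to a point of $\cN_k(f)$.
\end{definition}

The index is unchanged if the members of $\fF$ are multiplied by smooth scalar functions without zeros. We call $\fF=\{f_v\}$ {\it regular} if $v$ ranges over a non-empty compact subset of a Euclidean space and each $\partial_x^\nu f_v(x)$ is bounded, and Lipschitz continuous in $v$, uniformly in $(x,v)$.

\begin{definition}\label{def:stable}
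A regular family $\fF$ is {\it stable} if $\kappa=\kappa(\fF)<\infty$ and there is $\epsilon_0>0$ such that, for every $f\in\fF$, every continuous path from $x_0$ to $\{g_\kappa f\le\epsilon_0\}$ meets $\{g_{\lfloor\kappa/2\rfloor}f\ge\epsilon_0\}$.
\end{definition}

Stability says that approximate zeros do not give a larger index than exact ones. For analytic functions it can fail only through the behavior at infinity, as it does for $f(x)=e^{-x^2}$.

\begin{proposition}\label{prop:stable}
Let $\fF$ be a regular family of real analytic functions, and let $\kappa=\kappa(\fF)$. Then $\kappa<\infty$ if and only if $0\notin\fF$. In that case $\fF$ is stable under either of the following conditions.
\begin{description}
\item[(a)] All members of $\fF$ are periodic with respect to one lattice of rank $\dd$.
\item[(b)] For each $f\in\fF$, the connected component of $x_0$ in $\cN_{\lfloor\kappa/2\rfloor}(f)$ is bounded or empty.
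\end{description}
Condition (b) holds whenever $\dd=1$ and $2\le\kappa<\infty$.
\end{proposition}

\begin{proof}
Every sequence in $\fF$ has a subsequence converging, uniformly with each derivative, to a member of $\fF$. If $\kappa=\infty$, there are $f_j\in\fF$ with $x_0\in\cN_j(f_j)$ for all $j$. A limit of these functions vanishes to infinite order at $x_0$, and so is zero. The converse is clear.

Let $\kappa<\infty$ and $j=\lfloor\kappa/2\rfloor$, and suppose that $\fF$ is not stable. Then there are $f_i\in\fF$ and paths $\Gamma_i$ from $x_0$ to points $z_i$ such that $g_\kappa f_i(z_i)\le1/i$ and $g_jf_i<1/i$ on $\Gamma_i$. We may assume $f_i\to f\in\fF$. Recall that a sequence of compact connected subsets of a compact metric space has a subsequence converging in the Hausdorff distance to a compact connected set.

Under (a), project to the torus. A limit of the $\Gamma_i$ is a connected subset of $\cN_j(f)$ containing $x_0$ and a point $z\in\cN_\kappa(f)$. Under (b), take an open ball centered at $x_0$ that contains the component of $x_0$ in $\cN_j(f)$. If infinitely many $\Gamma_i$ left this ball, a limit of their initial pieces would connect $x_0$ to the boundary sphere within $\cN_j(f)$, which is impossible. So the $\Gamma_i$ eventually stay in the ball, and we again obtain such a point $z$.

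In both cases $x_0$ and $z$ lie in one compact connected component of a real analytic set; in case (a) we embed the torus analytically in $\R^{2\dd}$. Any two points of a compact connected subanalytic set are joined by a rectifiable path in that set \citep[Theorem 6.10]{BM}. In case (a), lift this path to $\R^\dd$. Definition \ref{def:index} now gives $\kappa\ge\min\{\kappa+1,2j+2\}=\kappa+1$, a contradiction.

The last assertion holds because a non-zero analytic function on $\R$ has isolated zeros.
\end{proof}

We need two lemmas. The first is a quantitative form of the classical support theorem \citep{SV}.

\begin{lemma}\label{lem:tube}
For each $M>0$ there is $C$ with the following property. Let $r\in(0,1]$, $t>0$, and let $\tau\le T-t$ be a stopping time. Let $\gamma:[0,t]\to\R^\dd$ be an $\cF_\tau$-measurable path with Lipschitz constant at most $M/r$. Then, on $\{|X_\tau-\gamma_0|\le r/2\}$,
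\[
P\Bigl[\sup_{s\le t}|X_{\tau+s}-\gamma_s|<r\ \Big|\ \cF_\tau\Bigr]\ge\tfrac12e^{-Ct/r^2}.
\]
\end{lemma}

\begin{proof}
Put $U_s=(X_{\tau+s}-\gamma_s)/r$ and $V_s=1-|U_s|^2$, and let $\zeta$ be the first zero of $V$. Before $\zeta$, It\^o's formula shows that $r^2$ times the drift of $V^2$ equals
\[
4U'aa'U-2V\,{\rm Tr}(aa')-4rV\,U'(\beta-\dot\gamma)\ \ge\ \frac4K-C_1V\ \ge\ -\frac{KC_1^2}{16}V^2,
\]
where $C_1=4/K+2\dd K+4(K+M)$. With $C=KC_1^2/16$, the process $e^{Cs/r^2}V_s^2$ stopped at $\zeta$ is therefore a bounded submartingale. Since $V_\zeta=0$ and $V\le1$, we get $e^{Ct/r^2}P[\zeta>t|\cF_\tau]\ge V_0^2\ge9/16$.
\end{proof}

Given $r>0$ and a stopping time $\tau\le T-r^2$, define
\[
\tau^+=(\tau+r^2)\wedge\inf\{t>\tau;\ |X_t-X_\tau|\ge r\}.
\]

\begin{lemma}\label{lem:step}
Let $\fF$ be regular, $k\ge1$ and $\epsilon_1>0$. There are $r_0,c>0$ such that, for all $f\in\fF$, $r\le r_0$ and stopping times $\tau\le T-r^2$,
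\[
E\Bigl[\exp\Bigl(-r^{-2k}\int_\tau^{\tau^+}|f(X_t)|^2dt\Bigr)\Big|\cF_\tau\Bigr]\le e^{-c}\quad\text{on }\{g_kf(X_\tau)\ge\epsilon_1\}.
\]
\end{lemma}

\begin{proof}
For a polynomial $Q$ of degree less than $k$, let $\|Q\|=\max_{|y|\le1/2}|Q(y)|$. By equivalence of norms, $Q$ has Lipschitz constant at most $C\|Q\|$ on the unit ball. Hence there are $\delta\in(0,1/4]$ and a finite $\delta$-net $\mathcal Y$ of $\{|y|\le1/2\}$ such that each $Q$ satisfies $|Q|\ge\|Q\|/2$ on the ball $B(y,\delta)$ for some $y\in\mathcal Y$.

Let $Q$ be the Taylor polynomial of degree $k-1$ of $f(X_\tau+r\,\cdot)$ at the origin, and let $y$ be the first point of $\mathcal Y$ with this property. On the stated event $\|Q\|\ge cr^{k-1}$, while the Taylor remainder is at most $Cr^k$ on the unit ball. For small $r$ it follows that $|f|\ge cr^{k-1}$ on $B(X_\tau+ry,\delta r)$.

Apply Lemma \ref{lem:tube} with radius $\delta r$, duration $r^2$ and path $\gamma_s=X_\tau+ry\min\{2s/r^2,1\}$. The tube event has conditional probability at least $e^{-C/\delta^2}/2$. On that event $\tau^+=\tau+r^2$, and $X$ lies in $B(X_\tau+ry,\delta r)$ during the second half of $[\tau,\tau^+]$. The integral is then at least $cr^{2k}$, which proves the lemma.
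\end{proof}

For a regular family, put $\chi(\fF)=\min_{f\in\fF}I(f)$.

\begin{theorem}\label{thm:small}
Let $\fF$ be a regular family with $\kappa=\kappa(\fF)<\infty$.
\begin{description}
\item[(i)] There is $f\in\fF$, depending only on $\fF$ and $x_0$, such that
\[
P\bigl[I(f)\le C\Lambda^{1-\kappa}\bigr]\ge e^{-C\Lambda}\qquad(\Lambda\ge1).
\]
\item[(ii)] Suppose that $\fF$ is stable. If $\kappa=1$, then $\chi(\fF)\ge c$. If $\kappa\ge2$, then
\[
P[\chi(\fF)\le\epsilon]\le C\exp\bigl(-c\,\epsilon^{-1/(\kappa-1)}\bigr)\qquad(\epsilon>0).
\]
\end{description}
\end{theorem}

\begin{proof}
(i) Take $f,j,k$ and a path attaining the supremum in Definition \ref{def:index}, and let $z\in\cN_k(f)$ be the end point. It suffices to treat $\Lambda\ge\max\{4,2/T\}$. Parametrize the path at constant speed on $[0,1/\Lambda]$. By Lemma \ref{lem:tube} with $r=t=1/\Lambda$, the process $X$ follows it within distance $1/\Lambda$ with probability at least $e^{-C\Lambda}$.

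Apply the lemma again on $[1/\Lambda,T]$, with the constant path $z$ and $r=\Lambda^{-1/2}$. Given the first event, $X$ stays within $\Lambda^{-1/2}$ of $z$ with conditional probability at least $e^{-C\Lambda}$. On the intersection of the two events, Taylor's theorem gives
\[
I(f)\le C\Lambda^{-1}\Lambda^{-2j}+C\Lambda^{-k}\le C\Lambda^{1-\kappa}.
\]

(ii) If $\kappa=1$, stability means $|f|>\epsilon_0$ everywhere for all $f\in\fF$. Let $\kappa\ge2$ and $j=\lfloor\kappa/2\rfloor$. We claim that
\begin{equation}\label{laplace}
\sup_{f\in\fF}E\bigl[e^{-\lambda I(f)}\bigr]\le C\exp(-c\lambda^{1/\kappa})\qquad(\lambda>0).
\end{equation}
We may assume that $\lambda$ is large. Let $A=\{g_\kappa f(X_t)>\epsilon_0\text{ for all }t\le T/2\}$.

First take $r=\lambda^{-1/(2\kappa)}$, $\tau_0=0$, $\tau_{i+1}=\tau_i^+$ and $N=\lfloor T/(2r^2)\rfloor$. Then $\tau_N\le T/2$. Successive conditioning and Lemma \ref{lem:step} with $k=\kappa$ give
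\[
E\bigl[e^{-\lambda I(f)}1_A\bigr]\le E\prod_{i<N}\Bigl(1_{\{g_\kappa f(X_{\tau_i})\ge\epsilon_0\}}\,e^{-\lambda\int_{\tau_i}^{\tau_{i+1}}|f(X_t)|^2dt}\Bigr)\le e^{-cN}\le e^{-c\lambda^{1/\kappa}}.
\]

On $A^c$, stability shows that $\varsigma=\inf\{t;\ g_jf(X_t)\ge\epsilon_0\}\le T/2$. The functions $g_jf$ are uniformly Lipschitz continuous. So there is a constant $\rho>0$ such that $g_jf\ge\epsilon_0/2$ on $B(X_\varsigma,\rho)$. Now take $r=\lambda^{-1/(2j)}$, $\tau_0=\varsigma\wedge(T/2)$, $\tau_{i+1}=\tau_i^+$ and $N=\lfloor\rho/r\rfloor$. For large $\lambda$ we have $\tau_N\le T/2+\rho r\le T$. Each step moves $X$ by at most $r$, so on $A^c$ the points $X_{\tau_i}$, $i<N$, all lie in $B(X_\varsigma,\rho)$. The same product bound with $k=j$ gives
\[
E\bigl[e^{-\lambda I(f)}1_{A^c}\bigr]\le e^{-cN}\le e^{-c\lambda^{1/(2j)}}.
\]
Since $2j\le\kappa$, this proves (\ref{laplace}).

By Markov's inequality, $P[I(f)\le2\epsilon]\le C\exp(2\lambda\epsilon-c\lambda^{1/\kappa})$. Choosing $\lambda^{1-1/\kappa}=c/(4\epsilon)$ bounds this by $C\exp(-c\epsilon^{-1/(\kappa-1)})$. Finally, $v\mapsto I(f_v)$ has a deterministic Lipschitz constant. For $\epsilon\le1$, the event $\{\chi(\fF)\le\epsilon\}$ is thus covered by at most $C\epsilon^{-C}$ events $\{I(f_v)\le2\epsilon\}$. The polynomial factor is absorbed by decreasing $c$. The case $\epsilon>1$ is trivial.
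\end{proof}

\section{Exponential type large deviation inequality}\label{sec:ld}

Write $D_\theta=S(\cdot,\theta)-S(\cdot,\theta^*)$ and $u=\sqrt n(\theta-\theta^*)$. Let $\mathbb U_n=\sqrt n(\Tb-\theta^*)$, $V_n(r)=\{u\in\mathbb U_n;|u|\ge r\}$ and
\[
\Zn(u)=\exp\{\Hn(\theta)-\Hn(\theta^*)\},\qquad R_n(u)=\log\Zn(u)+c_0\,nI(D_\theta).
\]
The constant $c_0$ is fixed in the next proposition, which needs no identifiability assumption.

\begin{proposition}\label{prop:field}
There are $c_0,\alpha,C>0$ such that, for all $\theta^*\in\Tb$, $n\ge1$ and $\rho\ge1$,
\[
E\Bigl[\sup_{u\in\mathbb U_n,\,|u|\le\rho}e^{\alpha R_n(u)}\Bigr]\le C\rho^{2\pp+1}.
\]
\end{proposition}

\begin{proof}
Fix $\theta\in\Theta'$. Write $\Hn(\theta)-\Hn(\theta^*)=\sum_i\ell_i$, $S_i=S(X_{t_{i-1}},\theta)$, $S_i^*=S(X_{t_{i-1}},\theta^*)$ and $d_i=|S_i-S_i^*|$. It\^o's isometry, the bound on $b$ and the Lipschitz continuity of $S$ give
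\begin{equation}\label{mean}
|E_i[\eta_i^{\otimes2}]-S_i^*|\le C\sqrt h .
\end{equation}
By [B1],
\begin{equation}\label{kl}
cd_i^2\le{\rm Tr}(S_i^{-1}S_i^*-I)-\log\det(S_i^{-1}S_i^*)\le Cd_i^2 .
\end{equation}
Hence $E_i[\ell_i]\le-cd_i^2+C\sqrt h\,d_i\le-2c_1d_i^2+Ch$ for some $c_1>0$. Also $|\ell_i|\le Cd_i(1+|\eta_i|^2)$ and $d_i\le C$. Using $e^x\le1+x+x^2e^{|x|}$ and (\ref{subg}), we obtain for all small $a>0$
\[
E_i[e^{a\ell_i}]\le1-2ac_1d_i^2+Ch+Ca^2d_i^2\le\exp(-ac_1d_i^2+Ch).
\]
Successive conditioning gives $E\exp\{a\sum_i(\ell_i+c_1d_i^2)\}\le C$. Put $c_0=c_1/(2T)$. By (\ref{disc}), $R_n(u)\le\sum_i(\ell_i+c_1d_i^2)+C\sum_i\omega_i^2$. The Cauchy--Schwarz inequality and (\ref{subg}) then show, for small $\alpha>0$, that
\begin{equation}\label{point}
E\bigl[e^{2\alpha R_n(u)}\bigr]\le C .
\end{equation}

Next, $\partial_\theta\ell_i=\frac12(S_i^{-1}(\partial_\theta S_i)S_i^{-1})[\eta_i^{\otimes2}-S_i]$ has bounded moments of all orders. By (\ref{mean}),
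\[
|E_i[\partial_\theta\ell_i]|\le C(d_i+\sqrt h)\le C(1+|u|)/\sqrt n .
\]
Moreover $|\partial_u\{nI(D_\theta)\}|\le C|u|$. Burkholder's inequality therefore gives
\begin{equation}\label{grad}
\|\partial_uR_n(u)\|_{L^{2\pp+2}}\le C(1+|u|).
\end{equation}

We finish with Sobolev's inequality, as is usual in quasi likelihood analysis. Cover $\{u\in\mathbb U_n;|u|\le\rho\}$ by $C\rho^\pp$ balls $B$ centered at its points, of a fixed radius so small that they lie in $\sqrt n(\Theta'-\theta^*)$. The embedding $W^{1,\pp+1}(B)\subset C(\overline B)$, applied to $\exp\{\alpha R_n/(\pp+1)\}$, yields
\[
\sup_Be^{\alpha R_n}\le C\int_Be^{\alpha R_n(u)}\bigl(1+|\partial_uR_n(u)|^{\pp+1}\bigr)du .
\]
By (\ref{point}) and (\ref{grad}), the expectation is at most $C\rho^{\pp+1}$. Summing over the balls completes the proof.
\end{proof}

Let $R_n^*=\sup_{\mathbb U_n}R_n$. Taking $\rho=C\sqrt n$, and then $\rho=2^{i+1}r$, we get for $x,a>0$ and $r\ge1$
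\begin{align}
P[R_n^*\ge x]&\le Cn^{\pp+1/2}e^{-\alpha x},\label{global}\\
P\bigl[R_n(u)\ge a|u|^2\text{ for some }u\in V_n(r)\bigr]&\le C\sum_{i\ge0}(2^ir)^{2\pp+1}e^{-\alpha a4^ir^2}.\label{peel}
\end{align}

For a non-empty compact $\Theta_0\subset\Tb$, let $\fQ(\Theta_0)$ be the uniform closure of the set of quotients
\[
\frac{S(\cdot,\theta)-S(\cdot,\theta^*)}{|\theta-\theta^*|}=\int_0^1\partial_\theta S\bigl(\cdot,\theta^*+t(\theta-\theta^*)\bigr)[e]\,dt,\qquad e=\frac{\theta-\theta^*}{|\theta-\theta^*|},
\]
with $\theta^*\in\Theta_0$ and $\theta\in\Tb\setminus\{\theta^*\}$. It is a regular family, parametrized by the closure of the set of triples $(\theta^*,\theta,e)$. Its members are analytic if $S$ is. For $\theta^*\in\Theta_0$ we have
\begin{equation}\label{basic}
\log\Zn(u)\le R_n(u)-c_0\,\chi(\fQ(\Theta_0))\,|u|^2\qquad(u\in\mathbb U_n).
\end{equation}

\begin{theorem}\label{thm:ld}
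Suppose that $\fQ(\Theta_0)$ is stable, with index $\kappa$. Then for all $\theta^*\in\Theta_0$, $n\ge1$ and $r\ge1$,
\begin{equation}\label{eld}
P\Bigl[\sup_{u\in V_n(r)}\Zn(u)\ge\exp(-cr^{2/\kappa})\Bigr]\le C\exp(-cr^{2/\kappa}).
\end{equation}
In particular, a maximizer $\hat\theta^M_n$ of $\Hn$ satisfies $P[\sqrt n|\hat\theta_n^M-\theta^*|\ge r]\le C\exp(-cr^{2/\kappa})$. If $\kappa\ge2$, then for every $A\ge r^{2/\kappa}$,
\begin{equation}\label{eld2}
P\Bigl[\sup_{u\in V_n(r)}\Zn(u)\ge e^{-A}\Bigr]\le C\exp\bigl\{-c(r^2/A)^{1/(\kappa-1)}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be at least a fixed positive multiple of $r^{2/\kappa}$. With $a=A/r^2$, the right-hand side of (\ref{peel}) is at most $Ce^{-\alpha A/2}$. So (\ref{basic}) gives
\[
P\Bigl[\sup_{V_n(r)}\Zn\ge e^{-A}\Bigr]\le Ce^{-\alpha A/2}+P\Bigl[\chi(\fQ(\Theta_0))<\frac{2A}{c_0r^2}\Bigr].
\]
If $\kappa=1$, the last term vanishes for $A=cr^2$ with $c$ small. If $\kappa\ge2$, apply Theorem \ref{thm:small}(ii) and note that $A\ge(r^2/A)^{1/(\kappa-1)}$ when $A\ge r^{2/\kappa}$. This proves (\ref{eld2}), and $A=r^{2/\kappa}$ gives (\ref{eld}).
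\end{proof}

\begin{remark}
Let $\kappa\ge2$. With $A=r^{2-\varepsilon}$ and $\varepsilon\in(0,1)$, inequality (\ref{eld2}) is Condition [A1] of \cite{KY} with $C_Lr^{-L}$ replaced by $C\exp(-cr^{\varepsilon/(\kappa-1)})$. Also, by (\ref{kl}), the key index $\chi_0$ of \cite{UY} lies between two constant multiples of $\chi(\fQ(\{\theta^*\}))$. If this family is stable with index $\kappa\ge2$, Theorem \ref{thm:small} gives $-\log P[\chi_0\le\epsilon]\asymp\epsilon^{-1/(\kappa-1)}$ as $\epsilon\downarrow0$.
\end{remark}

\section{Probability of variable selection}\label{sec:upper}

For $1\le s\le\pp$ and $\delta>0$, define the compact set
\[
\Theta(s,\delta)=\bigl\{\theta\in\Tb;\ |J(\theta)|\le s,\ |\theta_l|\ge\delta\text{ for all }l\in J(\theta)\bigr\}.
\]
Let $\Theta_0$ be a compact subset of some $\Theta(s,\delta)$; it may be a single point. Call $\theta\in\Tb$ a {\it rival} of $\theta^*$ if $|J(\theta)|\le|J(\theta^*)|$ and $J(\theta)\ne J(\theta^*)$. Put
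\[
\fD(\Theta_0)=\bigl\{S(\cdot,\theta)-S(\cdot,\theta^*);\ \theta^*\in\Theta_0,\ \theta\text{ is a rival of }\theta^*\bigr\},
\]
and assume that this set is not empty. The support is locally constant on $\Theta_0$, and the rivals of $\theta^*$ form the intersection of $\Tb$ with a finite union of coordinate subspaces. The pairs $(\theta^*,\theta)$ thus form a compact set, and $\fD(\Theta_0)$ is regular.

\begin{theorem}\label{thm:upper}
For every $\theta^*\in\Tb$, the estimator (\ref{est}) satisfies
\begin{equation}\label{over}
P\bigl[|J(\hat\theta_n)|>|J(\theta^*)|\bigr]\le Cn^{\pp+1/2}e^{-\alpha\xi_n}.
\end{equation}
Suppose that $\fD(\Theta_0)$ is stable, with index $\kappa$. If $\kappa\ge2$, then for every $\theta^*\in\Theta_0$,
\begin{equation}\label{total}
P\bigl[J(\hat\theta_n)\ne J(\theta^*)\bigr]\le Cn^{\pp+1/2}e^{-\alpha\xi_n}+C\exp\bigl\{-c(n/\xi_n)^{1/(\kappa-1)}\bigr\}.
\end{equation}
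If $\kappa=1$, there is $c_*>0$ such that (\ref{total}) holds without the last term when $\xi_n\le c_*n$. With $\xi_n=n^{1/\kappa}$ for $\kappa\ge2$, and $\xi_n=c_*n$ for $\kappa=1$, we therefore have
\[
\sup_{\theta^*\in\Theta_0}P\bigl[J(\hat\theta_n)\ne J(\theta^*)\bigr]\le C\exp(-cn^{1/\kappa}).
\]
\end{theorem}

\begin{proof}
By the definitions of $\hat\theta_n$ and $R_n^*$,
\[
\xi_n\bigl(|J(\hat\theta_n)|-|J(\theta^*)|\bigr)\le\Hn(\hat\theta_n)-\Hn(\theta^*)\le R_n^*-c_0\,nI(D_{\hat\theta_n}).
\]
If $|J(\hat\theta_n)|>|J(\theta^*)|$, then $R_n^*\ge\xi_n$, and (\ref{global}) gives (\ref{over}). On $\{R_n^*<\xi_n\}$, a wrong selection means that $\hat\theta_n$ is a rival of $\theta^*$. The same inequality then gives
\[
\chi(\fD(\Theta_0))\le\frac{(\pp+1)\xi_n}{c_0n}.
\]
Theorem \ref{thm:small}(ii) completes the proof.
\end{proof}

\begin{remark}
On $\{J(\hat\theta_n)=J(\theta^*)\}$, the estimator $\hat\theta_n$ maximizes $\Hn$ over the true submodel. With the last choice of $\xi_n$, it thus equals an oracle estimator outside an event of probability $C\exp(-cn^{1/\kappa})$. Since $\Theta$ is bounded, any limit law or convergence of moments of the normalized oracle estimator passes to $\hat\theta_n$.
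\end{remark}

\section{Lower bounds}\label{sec:lower}

A lower bound needs a specified family of laws $(P_\theta)_{\theta\in\Tb}$. We keep [B1] and [B2], take $Y_0$ deterministic, and consider either of the following cases.

\begin{description}
\item[{[E]}] The process $X$ is independent of $w$, its law does not depend on $\theta$, and $b=0$.
\item[{[D]}] $X=Y$ and $b_t=b(Y_t)$, where $b$ is a fixed function that is bounded together with all its derivatives.
\end{description}

In [E], any law of $X$ satisfying [B2] is allowed. The nuisance quantities may be known to the statistician. Our minimax lower bounds therefore also hold in any larger model that contains one of these cases.

\begin{lemma}\label{lem:two}
Assume [E] or [D]. There are $a,C>0$ such that, for all $\theta,\theta'\in\Tb$, $x\ge0$ and events $A$ determined by the data,
\[
P_\theta\bigl[A\cap\{nI(D)\le x\}\bigr]\le Ce^{Cx}P_{\theta'}[A]^a,\qquad D=S(\cdot,\theta)-S(\cdot,\theta').
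\]
\end{lemma}

\begin{proof}
Let $L=\log(dP_\theta/dP_{\theta'})$ on the $\sigma$-field of the data, enlarged in case [E] by the whole path of $X$. It suffices to find $\beta,C>0$ such that
\begin{equation}\label{renyi}
E_\theta\bigl[\exp\{\beta L-CnI(D)\}\bigr]\le C .
\end{equation}
Indeed, with $G=\{nI(D)\le x\}$, H\"older's inequality then gives
\[
P_\theta[A\cap G]\le E_\theta[1_Ae^{-L}]^{\frac\beta{1+\beta}}E_\theta[1_Ge^{\beta L}]^{\frac1{1+\beta}}\le Ce^{Cx}P_{\theta'}[A]^{\frac\beta{1+\beta}}.
\]

{\it Case} [E]. Given $X$, the $\eta_i$ are independent centered Gaussian vectors with covariances $h^{-1}\int_{t_{i-1}}^{t_i}S(X_t,\theta)dt$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For small $\beta$, the integral $\int\phi_\Sigma^{1+\beta}\phi_{\Sigma'}^{-\beta}$ is smooth in $(\Sigma,\Sigma')$ near $\{K^{-1}I\le\Sigma,\Sigma'\le KI\}$. It attains its minimum $1$ on the diagonal, so it is at most $1+C|\Sigma-\Sigma'|^2$. Multiplying over $i$ gives $E_\theta[e^{\beta L}|X]\le e^{CnI(D)}$, which proves (\ref{renyi}).

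{\it Case} [D]. We use a representation of the score as in \cite{Gob}. Fix $y\in\R^\dd$ and put $\epsilon=|D(y)|+\sqrt h$. For $\mu\in[0,1]$, let $\sigma_\mu=\{(1-\mu)S(\cdot,\theta)+\mu S(\cdot,\theta')\}^{1/2}$. With a $\dd$-dimensional Wiener process $W$, solve
\[
dZ^\mu_t=\sqrt h\,b(y+\sqrt hZ_t^\mu)\,dt+\sigma_\mu(y+\sqrt hZ_t^\mu)\,dW_t,\qquad Z_0^\mu=0 .
\]
Let $\pi_\mu$ be the density of $Z_1^\mu$, which is smooth in $(\mu,z)$. Then $\pi_0$ and $\pi_1$ are the densities of $\eta_i$ given $Y_{t_{i-1}}=y$ under $P_\theta$ and $P_{\theta'}$. The coefficients are uniformly elliptic, and their derivatives are bounded uniformly in $(y,h,\mu,\theta,\theta')$. The Gaussian bounds of \cite{Aro} give $ce^{-C|z|^2}\le\pi_\mu(z)\le Ce^{-c|z|^2}$. Hence, for some $\beta\in(0,1)$,
\begin{equation}\label{aronson}
\int\pi_{\mu'}^{1+2\beta}\pi_\mu^{-2\beta}dz\le C\qquad(\mu,\mu'\in[0,1]).
\end{equation}

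We have $|\partial_\mu\sigma_\mu(y)|\le C|D(y)|$. Differentiating the equation in $\mu$ shows that $\partial_\mu Z_1^\mu-\partial_\mu\sigma_\mu(y)W_1$ is $O(\sqrt h)$ in every Malliavin--Sobolev norm, because each derivative of a coefficient in the state variable carries a factor $\sqrt h$. So $\partial_\mu Z_1^\mu$ is $O(\epsilon)$ in these norms. The same norms of $Z_1^\mu$ are bounded. By ellipticity, so are all moments of its inverse Malliavin covariance matrix. The integration by parts formula \citep[Proposition 2.1.4]{Nua} gives a variable $H_\mu$, with $\|H_\mu\|_{L^m}\le C_m\epsilon$ for every $m<\infty$, such that
\[
\partial_\mu E[\varphi(Z_1^\mu)]=E[\nabla\varphi(Z_1^\mu)\cdot\partial_\mu Z_1^\mu]=E[\varphi(Z_1^\mu)H_\mu]
\]
for test functions $\varphi$. Thus $(\partial_\mu\log\pi_\mu)(Z_1^\mu)=E[H_\mu|Z_1^\mu]$ and $\|\partial_\mu\log\pi_\mu\|_{L^m(\pi_\mu)}\le C_m\epsilon$.

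By H\"older's inequality and (\ref{aronson}), $\|\partial_\mu\log\pi_\mu\|_{L^4(\pi_{\mu'})}\le C\epsilon$ for all $\mu,\mu'$. Integrating in $\mu$, we see that $\ell=\log(\pi_0/\pi_1)$ has norm at most $C\epsilon$ in both $L^4(\pi_0)$ and $L^4(\pi_1)$. Taylor's theorem gives
\[
e^{\beta\ell}-1+\beta(e^{-\ell}-1)\le\ell^2(e^{\beta\ell}+e^{-\ell}).
\]
Integrate against $\pi_0$, and use $e^{-\ell}\pi_0=\pi_1$, the Cauchy--Schwarz inequality and (\ref{aronson}). The result is
\[
\int e^{\beta\ell}\pi_0\,dz\le1+C\epsilon^2\le\exp\{C(|D(y)|^2+h)\}.
\]
The Markov property now gives $E_\theta\exp\{\beta L-C\sum_i|D(Y_{t_{i-1}})|^2\}\le C$. By Jensen's inequality, this remains true when the exponent is multiplied by a small positive number. Then (\ref{disc}), (\ref{subg}) and the Cauchy--Schwarz inequality yield (\ref{renyi}) with a smaller $\beta$.
\end{proof}

A {\it selector} $\hat J_n$ is any measurable function of the data with values in the subsets of $\{1,\dots,\pp\}$. The next theorem does not require stability.

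\begin{theorem}\label{thm:lower}
Assume [E] or [D], and let $\kappa=\kappa(\fD(\Theta_0))<\infty$. There are $\theta^*\in\Theta_0$, a rival $\theta^\circ$ of $\theta^*$ and constants $C_1,C_2\ge1$ with the following property. Let $(\theta,\theta')$ be either ordering of $\theta^*$ and $\theta^\circ$. For every $n$, every selector and every $\Lambda\ge1$,
\[
P_\theta[\hat J_n\ne J(\theta)]\ge\tfrac12e^{-C_1\Lambda}\quad\text{or}\quad P_{\theta'}[\hat J_n=J(\theta)]\ge\exp\{-C_2(\Lambda+n\Lambda^{1-\kappa})\}.
\]
In particular,
\[
\max_{\theta\in\{\theta^*,\theta^\circ\}}P_\theta[\hat J_n\ne J(\theta)]\ge\exp(-Cn^{1/\kappa}).
\]
\end{theorem}

\begin{proof}
Let $D=S(\cdot,\theta^\circ)-S(\cdot,\theta^*)$ be the member of $\fD(\Theta_0)$ given by Theorem \ref{thm:small}(i). The event $G=\{nI(D)\le Cn\Lambda^{1-\kappa}\}$ satisfies $P_\theta[G]\ge e^{-C_1\Lambda}$. Put $A=\{\hat J_n=J(\theta)\}$. If the first alternative fails, then $P_\theta[A\cap G]\ge e^{-C_1\Lambda}/2$, and Lemma \ref{lem:two} gives the second. For the last assertion take $\Lambda=n^{1/\kappa}$.
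\end{proof}

\begin{remark}
Suppose that $\kappa\ge2$ and that this pair satisfies $|J(\theta^\circ)|<|J(\theta^*)|$. Let $Cn^{1/\kappa}\le\xi\le n$, and take $\theta=\theta^*$ and $\Lambda=(2C_2n/\xi)^{1/(\kappa-1)}$. Any selector that chooses too many variables at $\theta^\circ$ with probability less than $e^{-\xi}$ must then fail at $\theta^*$ with probability at least $\exp\{-C(n/\xi)^{1/(\kappa-1)}\}$. In this range the trade-off between (\ref{over}) and (\ref{total}) cannot be improved in order.
\end{remark}

Let $\kappa_s$ be the contact index of the set, assumed non-empty, of all differences $S(\cdot,\theta)-S(\cdot,\theta')$ with $\theta,\theta'\in\Tb$, $|J(\theta)|\le s$, $|J(\theta')|\le s$ and $J(\theta)\ne J(\theta')$.

\begin{corollary}\label{cor:minimax}
Assume [E] or [D], and let $\kappa_s<\infty$. There is $\delta_0>0$ such that, for every $\delta\le\delta_0$ for which $\fD(\Theta(s,\delta))$ is stable, and for all $n$,
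\[
\exp(-Cn^{1/\kappa_s})\le\inf_{\hat J_n}\sup_{\theta\in\Theta(s,\delta)}P_\theta[\hat J_n\ne J(\theta)]\le C\exp(-cn^{1/\kappa_s}).
\]
The estimator (\ref{est}), tuned as in Theorem \ref{thm:upper}, attains the upper bound. Stability is automatic if $S$ is analytic and either periodic in $x$ with respect to a lattice of rank $\dd$, or $\dd=1$ and $\kappa_s\ge2$.
\end{corollary}

\begin{proof}
Up to sign, the set defining $\kappa_s$ is the increasing union of the families $\fD(\Theta(s,\delta))$ as $\delta\downarrow0$. Their indices are integers, so they equal $\kappa_s$ for all $\delta\le\delta_1$, say. The two points given by Theorem \ref{thm:lower} for $\Theta(s,\delta_1)$ belong to $\Theta(s,\delta_0)$ for some $\delta_0\le\delta_1$. Now apply Theorems \ref{thm:upper} and \ref{thm:lower} and Proposition \ref{prop:stable}.
\end{proof}

The same method shows that, for $\Theta_0=\Tb$, the exponent $2/\kappa$ in Theorem \ref{thm:ld} cannot be improved by any estimator.

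\begin{theorem}\label{thm:estlower}
Assume [E] or [D], and let $\kappa=\kappa(\fQ(\Tb))<\infty$. For every sequence of estimators $\tilde\theta_n$ and every $r\ge1$,
\[
\sup_n\sup_{\theta\in\Tb}P_\theta\bigl[\sqrt n|\tilde\theta_n-\theta|\ge r\bigr]\ge\exp(-Cr^{2/\kappa}).
\]
\end{theorem}

\begin{proof}
Take $f\in\fQ(\Tb)$ from Theorem \ref{thm:small}(i). Choose $\theta\ne\theta'$ such that $D=S(\cdot,\theta)-S(\cdot,\theta')$ satisfies $\sup_x|D(x)/|\theta-\theta'|-f(x)|\le1/r$. Let $n$ be the least integer with $\sqrt n|\theta-\theta'|\ge2r$. Then $n|\theta-\theta'|^2\le Cr^2$, so $nI(D)\le Cr^2I(f)+C$. With $\Lambda=r^{2/\kappa}$ we get $P_\theta[nI(D)\le C\Lambda]\ge e^{-C_1\Lambda}$.

Put $A=\{\sqrt n|\tilde\theta_n-\theta|<r\}$. Either $P_\theta[A^c]\ge e^{-C_1\Lambda}/2$, or Lemma \ref{lem:two} gives $P_{\theta'}[A]\ge e^{-C\Lambda}$. On $A$ we have $\sqrt n|\tilde\theta_n-\theta'|\ge r$, which finishes the proof.
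\end{proof}

\section{Bridge type estimator}\label{sec:bridge}

We now treat the estimator of \citet[Example 2]{KY}. For $0<q<q'\le1$, let
\[
\check\theta_n\in\underset{\theta\in\Tb}{\rm argmax}\Bigl\{\Hn(\theta)-\xi_n\sum_{l=1}^\pp|\theta_l|^q\Bigr\},\qquad\xi_n=n^{q'/2},\qquad\gamma=\frac{q'-q}{2-q}.
\]

\begin{theorem}\label{thm:bridge}
Let $\theta^*\in\Theta$ have at least one zero coordinate. Suppose that $\fQ(\Theta_0)$ is stable, with index $\kappa$, for a compact neighborhood $\Theta_0\subset\Tb$ of $\theta^*$.
\begin{description}
\item[(i)] If $(\kappa-2)\gamma\le1-q'$, then $P[J(\check\theta_n)\ne J(\theta^*)]\le C\exp(-cn^\gamma)$.
\item[(ii)] Under [E] or [D], $P_{\theta^*}[J(\check\theta_n)\ne J(\theta^*)]\ge\exp(-Cn^\gamma)$ for all large $n$.
\end{description}
The constants may depend on $\theta^*$.
\end{theorem}

\begin{proof}
Write $\chi=\chi(\fQ(\Theta_0))$.

(i) Put $\Delta=|\check\theta_n-\theta^*|$. By (\ref{basic}),
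\begin{equation}\label{bridge}
c_0n\chi\Delta^2\le R_n^*+\xi_n\sum_l\bigl(|\theta_l^*|^q-|\check\theta_{n,l}|^q\bigr).
\end{equation}
We have $\sup_\theta|\partial_\theta^2\Hn|\le C\sum_i(1+|\eta_i|^2)$. By (\ref{subg}), the event $G=\{\sup_\theta|\partial^2_\theta\Hn|\le Mn\}$ has probability at least $1-e^{-n}$ for a large constant $M$. Fix $\delta>0$ such that $B(\theta^*,\delta)\subset\Theta$ and $|\theta_l^*|\ge2\delta$ for all $l\in J(\theta^*)$.

If $\Delta\ge\delta$, then (\ref{bridge}) gives $\chi\le C(R_n^*+\xi_n)/n$.

If $\Delta<\delta$ and the selection is wrong, then $\check\theta_{n,l}\ne0$ for some $l\notin J(\theta^*)$. As in \cite{CXY}, we use the second order condition for a maximum in this coordinate. On $G$ it gives $q(1-q)\xi_n|\check\theta_{n,l}|^{q-2}\le Mn$. Hence $\xi_n|\check\theta_{n,l}|^q\ge2c_2n^\gamma$ for some $c_2>0$. The function $|x|^q$ is Lipschitz continuous on $\{|x|\ge\delta\}$, so (\ref{bridge}) yields
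\[
2c_2n^\gamma\le R_n^*+C\xi_n\Delta-c_0n\chi\Delta^2\le R_n^*+\frac{C\xi_n^2}{n\chi}.
\]

Note that $n^\gamma\le\xi_n$. In both cases, a wrong selection on $G\cap\{R_n^*<c_2n^\gamma\}$ therefore implies $\chi\le Cn^{-(1-q'+\gamma)}$. If $\kappa=1$, this is impossible for large $n$. If $\kappa\ge2$, the assumption says $(1-q'+\gamma)/(\kappa-1)\ge\gamma$, and Theorem \ref{thm:small}(ii) bounds its probability by $C\exp(-cn^\gamma)$. Together with (\ref{global}), this proves (i).

(ii) Let $\theta^*_l=0$, and let $e_l$ be the $l$-th unit vector. Put $r_n=Mn^{\gamma/2}$ and $\theta_n=\theta^*+n^{-1/2}r_ne_l$, with $M$ to be chosen. For large $n$ we have $\theta_n\in\Theta_0$. Work under $P_{\theta_n}$, with $R_n$ centered at $\theta_n$, and put $\check u=\sqrt n(\check\theta_n-\theta_n)$. By (\ref{basic}) and the subadditivity of $|x|^q$,
\[
c_0\chi|\check u|^2\le R_n(\check u)+\pp\,\xi_nn^{-q/2}|\check u|^q=R_n(\check u)+\pp(r_n/M)^{2-q}|\check u|^q .
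\]
If $\check\theta_{n,l}=0$, then $|\check u|\ge r_n$, and the last term is at most $\pp M^{q-2}|\check u|^2$.

By Theorem \ref{thm:small}(ii), choose $\epsilon>0$ with $P_\theta[\chi\le\epsilon]\le1/4$ for all $\theta$. Then choose $M$ with $\pp M^{q-2}\le c_0\epsilon/2$. On $\{\chi>\epsilon,\ \check\theta_{n,l}=0\}$ we have $R_n(\check u)\ge c_0\epsilon|\check u|^2/2$ and $|\check u|\ge r_n$. By (\ref{peel}), the probability of this event tends to zero. So $P_{\theta_n}[\check\theta_{n,l}\ne0]\ge1/2$ for large $n$.

Finally, $nI(S(\cdot,\theta_n)-S(\cdot,\theta^*))\le Cr_n^2$ always. Lemma \ref{lem:two} gives $P_{\theta^*}[\check\theta_{n,l}\ne0]\ge\exp(-Cr_n^2)$.
\end{proof}

\begin{remark}
Since $2\gamma<q'$, the condition in (i) implies $\gamma<1/\kappa$. On the other hand, $\chi(\fD(\{\theta^*\}))\ge c\,\chi(\fQ(\Theta_0))$ whenever $\theta^*$ has a rival. The proof of Theorem \ref{thm:upper} thus shows that (\ref{est}) achieves an error of at most $C\exp(-cn^{1/\kappa})$ at $\theta^*$. Under [E] or [D], the Bridge is therefore strictly worse throughout this range of tuning parameters. For $\kappa\le2$ the range contains all admissible $(q,q')$.
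\end{remark}

\section{Application}\label{sec:app}

In the examples $Y$ is scalar, $\Theta$ is a cube centered at the origin, and
\[
\sigma(x,\theta)=\exp\Bigl(\sum_l\theta_l\varphi_l(x)\Bigr)
\]
with linearly independent trigonometric polynomials $\varphi_l$. Condition [B1] on $S$ holds. Each member of $\fD$ or $\fQ$ is a positive smooth function times $\sum_lv_l\varphi_l$ for some $v\ne0$, so the index can be computed from these linear combinations. All the families are stable by Proposition \ref{prop:stable}.

\begin{example}[Scalar covariate]
Let $\dd=1$, which includes the diffusion case [D]. A path in the zero set of a non-zero analytic function is constant. Hence the index equals $k+1$ if the largest order of vanishing at $x_0$ is $k\ge1$. If no member vanishes at $x_0$, it equals $2$ when some member has a zero, and $1$ otherwise.

For $\pp=1$ and $\varphi_1(x)=\sin^k(x-x_0)$ with $k\ge0$, we get $\kappa_1=k+1$. Thus every positive integer occurs.

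Next let the $\varphi_l$ be the $\pp=2N+1$ functions $1,\cos x,\sin x,\dots,\cos Nx,\sin Nx$. A non-zero linear combination has zeros of order at most $2N$, and $(1-\cos(x-x_0))^N$ attains this order. Hence $\kappa_\pp=\pp$. The logarithm of the minimax error is of order $-n^{1/\pp}$, although the parameter is estimable at rate $\sqrt n$ by Theorem \ref{thm:ld}.
\end{example}

\begin{example}[Cost of travel]
Let $\dd=2$, $\pp=1$, $x_0=(0,\pi/2)$ and $\varphi_1(x)=(\sin x^1)^{k_1}(\sin x^2)^{k_2}$ with $k_1,k_2\ge1$. The order of vanishing is $k_1$ at $x_0$, and at least $k_1$ along the line $x^1=0$. It takes its largest value $k_1+k_2$ at the origin. Therefore
\[
\kappa_1=\min\{k_1+k_2+1,\ 2k_1+2\}.
\]
If $k_2>k_1+1$, the index lies strictly between the value $k_1+1$ for staying at the starting point and the value $k_1+k_2+1$ for staying at the most degenerate point. The selection error is then governed by the journey between the two.
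\end{example}

\begin{example}[Volatility function of \citealp{KY}]
Let $\dd=\pp\ge2$, $x_0=0$ and $\varphi_l(x)=\sin x^l$. For $f=\sum_lv_l\sin x^l$ we have $(\partial_lf)^2+(\partial_l^2f)^2=v_l^2$. So $\cN_3(f)$ is empty when $v\ne0$, and all indices are at most $3$.

Let $\theta^*\in\Theta$ satisfy $\theta_1^*=0\ne\theta_2^*$, as does the true value in that paper. Exchanging the first two coordinates gives a rival, for which $f=\theta_2^*(\sin x^1-\sin x^2)$. This function vanishes on the segment $(t,t,0,\dots,0)$, $0\le t\le\pi/2$, and its gradient vanishes at the end point. Taking $j=1$ and $k=2$ in Definition \ref{def:index}, we find
\[
\kappa(\fD(\{\theta^*\}))=\kappa(\fQ(\Tb))=\kappa_s=3\qquad(1\le s\le\pp).
\]

Under [E], the logarithm of the minimax error is therefore of order $-n^{1/3}$, and (\ref{est}) with $\xi_n=n^{1/3}$ attains it. The tuning $q=0.3$, $q'=2/3$ of \cite{KY} gives $\gamma=11/51\le1-q'$. Theorem \ref{thm:bridge} then shows that
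\[
-\log P_{\theta^*}\bigl[J(\check\theta_n)\ne J(\theta^*)\bigr]\asymp n^{11/51}.
\]
These statements hold for every exogenous covariate satisfying [B2]. The particular covariate simulated in \cite{KY} is not uniformly elliptic and is not covered.
\end{example}

\end{document}
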